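# Hard pairs of orthobases: unique sparse representation in a fixed dictionary and the inversion of injective circuits

Claude

*Autonomous unpublished manuscript*

**In a dictionary D of coherence M, a representation with fewer than Spark(D)/2 atoms is the sparsest one, and a representation with fewer than (1 + 1/M)/2 atoms is found by ℓ¹ minimization. In dimension N these thresholds can be as far apart as N/2 and about √N/2. We ask whether the gap can always be closed by a method designed for the dictionary at hand, with unlimited preparation. For exact rational data, we show that polynomial-size circuits can always close it if and only if all injective Boolean circuits have polynomial-size inverters. Suppose they do not, as is the case if factoring has no polynomial-size circuits. Then for every 0 < δ < 1/2 there is a fixed sequence of pairs of orthobases, with spark N + 1 and coherence (1 + o(1))/√N, for which no polynomial-size circuits find all representations with N^{1/2+δ} atoms. Similarly, if P ≠ UP, there are explicit asymptotically good linear codes of length N that cannot be decoded in polynomial time from N^δ worst-case errors.**

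A dictionary for signal representation is usually chosen once and then used many times. Its designer is free to study it at length and to build a special algorithm for it. The relevant complexity question therefore concerns a fixed dictionary and a varying signal.

Let $\mathbf D$ be a matrix with $N$ rows and unit columns, called atoms. Given a signal $S$, we wish to solve

$$(P_0)\qquad \text{Minimize } \|\gamma\|_0\quad\text{subject to}\quad S=\mathbf D\gamma .$$

Write $\mathrm{Spark}(\mathbf D)$ for the least number of linearly dependent atoms, and $M$ for the largest absolute inner product of two distinct atoms. Donoho and Elad (1), and independently Gribonval and Nielsen (2), proved that

$$\|\gamma\|_0<\mathrm{Spark}(\mathbf D)/2\ \Longrightarrow\ \gamma\text{ is the unique solution of }(P_0),\qquad\mathbf{[1]}$$

$$\|\gamma\|_0<(1+1/M)/2\ \Longrightarrow\ \gamma\text{ is found by }\ell^1\text{ minimization}.\qquad\mathbf{[2]}$$

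Particular dictionaries allow more than Eq. **2**. The constant improves for two orthobases (3), and improves again for spikes and sinusoids if one uses an algebraic method (4). For a random pair of orthobases, $\ell^1$ minimization works at sparsity proportional to $N$ (5). One might hope that every dictionary has some efficient method of its own that reaches Eq. **1**.

Earlier hardness results leave this open. The NP-hardness of $(P_0)$ (6), its refinements in terms of coherence (7), and the hardness of computing or approximating spark and minimum distance (8–10) take the matrix as input and do not concern recovery under Eq. **1**. For linear codes, decoding is hard beyond half the minimum distance (11), even when the code is fixed in advance (12, 13). The closest result is due to Kudria and Luo (14). Over fixed finite fields, with the code as input, they prove randomized NP-hardness at every constant fraction of the minimum distance.

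We settle the question for fixed dictionaries by an equivalence. Either all rational dictionaries have polynomial-size decoders up to Eq. **1**, or Eq. **2** cannot in general be improved by any factor $N^\delta$, even for two orthobases with the largest possible spark. The second alternative holds exactly when injective circuits can be hard to invert.

We give three applications.

- *Factoring by Atomic Decomposition:* A dictionary depending only on $n$ turns the factorization of any $n$-bit integer into a unique sparse representation problem.
- *Good Codes Without Decoders:* All explicit asymptotically good linear codes can be decoded efficiently from $N^\delta$ errors if and only if P = UP.
- *The Dictionary as Input:* The recovery problem is then NP-hard under randomized reductions, with the same spark, coherence and sparsity.

*Note:* Encoding an assignment by tables with consistent marginals is a standard device (15, 16). Reconstruction from sparse tables, by algebraic means, also underlies recent hardness results for the closest vector problem (17). Our repeated shortening of tables follows the pattern of proof composition (18). Other borrowed tools are credited where they are used.

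## The Two-Orthobasis Case

Our circuits have an accept bit and an output string $f(z)$, and their size counts all wires. A circuit is *injective* if distinct accepted inputs have distinct outputs. An *inverter* is a circuit that maps $f(z)$ to $z$ for every accepted $z$.

**Theorem 1: Embedding.** *Fix $0<\delta<1/2$. From an injective circuit $f$ of size $n$ one can compute a power of two $B=n^{O(1)}$ with the following property. For any power of two $R\le B$, with $N=BR$, one can sample in polynomial time a rational orthogonal $N\times N$ matrix $U$ such that $\mathbf D=[I,U]$ satisfies:*

*(i) $|M-1/R|\le 2N^{-2}$;*

*(ii) $\mathrm{Spark}(\mathbf D)=N+1$ with probability at least $1-2^{-N}$;*

*(iii) from $f$, $U$ and any value $y=f(z)$, one can compute in polynomial time a signal that has a representation with at most $RB^\delta\le N/2$ atoms, from which $z$ can be read off in polynomial time.*

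The dictionary does not depend on $y$. For every $R$, the sparsity is at most $(1+o(1))N^\delta/M$. Taking $R=1$ gives sparsity $N^\delta$. Taking $R=B$ gives sparsity below $N^{1/2+\delta}$ and $M=(1+o(1))/\sqrt N$, which is asymptotically the least possible coherence.

*Definition 1, Small Decoders:* Consider a class of pairs $(\mathbf D,k)$, with $\mathbf D$ rational and $k<\mathrm{Spark}(\mathbf D)/2$. The class *has small decoders* if there is a polynomial $p$ as follows. For each pair and each $\tau$, some circuit of size $p(\tau+\text{bit length of }\mathbf D)$ solves $(P_0)$ for all rational signals of at most $\tau$ bits that have a $k$-sparse representation.

No limit is placed on the time spent designing the circuit.

**Theorem 2: Equivalence.** *Fix $0<\delta<1/2$. The following are equivalent.*

*(a) There is a polynomial $p$ such that every injective circuit of size $n$ has an inverter of size at most $p(n)$.*

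*(b) The class of all rational dictionaries, with all $k<\mathrm{Spark}(\mathbf D)/2$, has small decoders.*

*(c) The class of rational pairs of orthobases with spark $N+1$ and $M\le2/\sqrt N$, with $k=\min(N^{1/2+\delta},N/2)$, has small decoders.*

These results concern worst-case signals and exact data. They make no assertion about random supports. The degrees of the polynomials depend on $\delta$ and have not been optimized.

## A Uniqueness Theorem for Arbitrary Circuits

The main step converts the injectivity of a circuit into a lower bound on spark.

**Theorem 3: Uniqueness.** *Fix $0<\delta<1$. For every sufficiently large integer constant $c$ the following holds. Given a circuit $f$ of size $n\ge2$, put $K=n^c$. One can construct in deterministic polynomial time a matrix $A$ with entries $0,\pm1$ and at most $K^{1+\delta}$ columns, and polynomial-time maps $e,\beta$ into 0/1 vectors, such that:*

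*(i) for every accepted $z$ we have $Ae(z)=\beta(f(z))$ and $\|e(z)\|_0\le K^\delta$, and $z$ can be read off from $e(z)$;*

*(ii) if $f$ is injective, then over every field each nonzero vector in the kernel of $A$ has more than $K$ nonzero entries.*

The columns of $A$ will be the cells of a small number of tables. We show that any sparse, consistent way of filling in the tables comes from a sparse combination of actual assignments. The entries may cancel, so this needs an argument beyond comparing supports.

**Parameters.** Asymptotics are as $K\to\infty$ with $\delta$ fixed. Put

$$\ell=\lceil\log_2K\rceil,\qquad b=\lceil\sqrt\ell\,\rceil,\qquad \varepsilon=\ell^{-6}.$$

Let $q$ be a prime between $\ell^{\lceil100/\delta\rceil}$ and twice that number, and let $F=\mathbf F_q$. Put $d=\lfloor q/\ell^{13}\rfloor$, and let $s$ be the least integer with $d^{s-3}>q\ell K$. Since $q\le d^{1+\delta/5}$ and $d^s=K^{1+o(1)}$, for large $K$ we have

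$$s\le\ell,\qquad q^s\le K^{1+\delta/2},\qquad (q+1)^b=K^{o(1)}.\qquad\mathbf{[3]}$$

The field $F$ only labels coordinates. Coefficients lie in an arbitrary field $\mathbb K$.

**Tables.** A *measure* is a $\mathbb K$-valued function on a finite set. We write $|u|$ for the size of its support. Its *marginal* under a map is obtained by summing over fibers, which cannot increase the size of the support.

A *table* on an $F$-vector space $X$ is a linear map $T:X\to F^w$. Two tables are identified if their coordinate forms have the same span. The *length* of $T$ is the dimension of that span, and its *cells* are its values. A *subtable* corresponds to a subspace of the span.

A *system* is a finite family of tables. A *solution* $u$ assigns a measure $u_T$ to the cells of each table, in such a way that any two have the same marginal on the intersection of their spans. Thus $u_T$ is also well defined for every subtable of a member of the system. A solution is *$\kappa$-sparse* if every $|u_T|\le\kappa$.

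*Definition 2, Soundness:* A system is *sound* if, for every $\mathbb K$ and every $\kappa\le2^{11}K$, each $\kappa$-sparse solution consists of the marginals of a measure $\mu$ on $X$ with $|\mu|\le2\kappa$.

Call a solution *admissible* if it is $(3\cdot2^{11}K)$-sparse. For large $K$, even $b$ times this bound is less than $\ell K$.

**Lemma 1: Peeling.** *Let $H$ be a random subtable of a system. Suppose that for every nonzero admissible solution $u$ there are $x\in X$ and $c\ne0$ with*

$$\Pr[u_H(H(x))=c]\ge3/4.$$

*Then the system is sound.*

*Proof:* Start from a $\kappa$-sparse solution and subtract the marginals of the mass $c$ at $x$. This lowers $\mathbb E|u_H|$ by at least $3/4-1/4=1/2$, and adds at most one point to each support. Repeat while the solution is nonzero. Initially $\mathbb E|u_H|\le\kappa$, so there are at most $2\kappa$ steps, and all the solutions encountered are admissible. ∎

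**Hashing.** Identify $F^w$ with the polynomials of degree less than $w$ in a variable $t$. For $a\in F$ define the linear maps

$$\rho_a(v)=v\bmod(t-a)^s,\qquad \rho'_a(v)=v\bmod(t-a)^{s-3}.$$

The first part of the next proof is a version of the expansion argument of Kalev and Ta-Shma (19).

**Lemma 2: Few Collisions.** *Let $w\le\ell^6$, and let $\Omega$ be a set of at most $\ell K$ tuples $(v_1,\dots,v_r,z)$ with $v_i\in F^w$. Apply $\rho_a$ to each $v_i$, using one uniform $a$, and leave $z$ unchanged. The expected number of tuples that share their image with another tuple is at most $2r\varepsilon|\Omega|$. The same holds for $\rho'_a$.*

*In particular, a measure with support $\Omega$ has a marginal of expected support size at least $(1-2r\varepsilon)|\Omega|$.*

*Proof:* Let $\sigma\in\{s,s-3\}$ be the exponent of the modulus. First let $\Omega$ be a nonempty set of at most $\ell K$ polynomials. We claim that

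$$\mathbb E|\rho_a(\Omega)|\ge(1-\varepsilon)|\Omega|.\qquad\mathbf{[4]}$$

Consider polynomials $\Phi(Y_0,\dots,Y_{\sigma-1})$ over $F$ with degree less than $d$ in each variable. Substituting the derivatives of $v$ gives a polynomial $\Phi[v]=\Phi(v,v',\dots)$ in $t$ of degree less than $\sigma dw\le\varepsilon q$. Since $d^\sigma>q|\Omega|$, some nonzero $\Phi$ has $\Phi[v]=0$ for all $v\in\Omega$. Choose one of least total degree. It is not constant; let $Y_j$ be its last variable.

As $d<q$, the derivative $\partial\Phi/\partial Y_j$ is nonzero. By minimality, $\psi=(\partial\Phi/\partial Y_j)[v]$ is nonzero for some $v\in\Omega$. It has fewer than $\varepsilon q$ roots.

Suppose that $\psi(a)\ne0$ and that another $\tilde v\in\Omega$ has the same hash as $v$. Then $\tilde v-v$ vanishes at $a$ to some order $\nu$ with $j<\nu<q$. In the Taylor expansion of $\Phi[\tilde v]-\Phi[v]$, the term $\psi\cdot(\tilde v-v)^{(j)}$ vanishes at $a$ to order exactly $\nu-j$, and every other term vanishes to higher order. This contradicts $\Phi[\tilde v]=\Phi[v]=0$. So $v$ collides with probability at most $\varepsilon$. Removing $v$ and using induction gives Eq. **4**.

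Now consider tuples. Fix $i$, and give each polynomial a weight equal to the number of tuples that have it in position $i$. In each fiber of the hash choose a polynomial of greatest weight. The total chosen weight is

$$\sum_{\theta\ge1}\big|\rho_a(\{v:\text{weight}(v)\ge\theta\})\big|,$$

whose expectation is at least $(1-\varepsilon)|\Omega|$ by Eq. **4**. Tuples whose entries are chosen in all $r$ positions have distinct images. Hence the image has expected size at least $(1-r\varepsilon)|\Omega|$. The number of colliding tuples is at most twice the difference between $|\Omega|$ and the size of the image. Finally, the mass at a noncolliding tuple cannot cancel. ∎

**Tree Hashes.** Let $m\ge2$ be least with $b^{m-1}\ge n$. Let $X=F^{[b]^m}$, the space of arrays with $m$ indices. For seeds $a_1,\dots,a_m\in F$, define $g_j:F^{[b]^j}\to F^s$ by

$$g_0(x)=(x,0,\dots,0),\qquad g_j(x)=\rho_{a_j}\big(g_{j-1}(x^1),\dots,g_{j-1}(x^b)\big).$$

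Here $x^i$ is the subarray whose last index is $i$. This is a tree hash in the sense of Wegman and Carter (20). We write $g=g_m$; a random $g$ has independent uniform seeds. Every node of the tree carries a value in $F^s$. The *node table* of an internal node lists the values of its $b$ children.

For a nonzero table $V$, let $W_j$ be the span of all forms obtained from those of $V$ by fixing the first $j$ indices of the coefficient array. The *width* of $V$ is $\max_j\dim W_j$, a rank measure of the kind used in ref. 21. Width is subadditive under concatenation of tables, and a single coordinate has width one.

The value at a node has width at most $s^2$. Indeed, if $j$ is below the height of the node, the restriction of each of its $s$ forms depends linearly on the vector $g_j(\text{a unit array})\in F^s$. Otherwise all the restrictions are multiples of one coordinate form.

Let $\mathcal V$ consist of all node tables, all pairs of tree hashes, and all triples of coordinates (repetitions allowed). All of these have width at most $\ell^3$.

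Given $V$ of width at most $\ell^3$, and seeds, we convert $V$ into $g$ one index at a time. For $v\in W_j$, let $x\cdot v\in F^{[b]^j}$ denote the contraction of $x$ with $v$ over the last $m-j$ indices. With $v$ running through a basis of $W_j$, define

$$V^j=\big(g_j(x\cdot v)\big)_v,\qquad O^j=\big(g_{j-1}((x\cdot v)^i)\big)_{v,\ i\in[b]}.$$

Then $V^0=V$ and $V^m=g$. Every form in $W_{j-1}$ can be written as $\sum_i e_i\otimes v_i$ with $v_i\in W_j$, where $e_i$ are the coordinate forms on $F^b$. Hence $V^{j-1}$ is a subtable of $O^j$.

The table $O^j$ does not depend on $a_j$, and $V^j$ is obtained from it by applying $\rho_{a_j}$ to each of at most $\ell^3$ blocks. Apply Lemma 2 for $j=1,\dots,m$. For any consistent measures on these tables, with supports of size at most $\ell K$, we get

$$\mathbb E|u_g|\ge(1-\eta)|u_V|,\qquad \eta=2m\ell^3\varepsilon=o(1).\qquad\mathbf{[5]}$$

Starting at step $j$, the same argument shows that if $u_{O^j}\ne0$, then $u_g\ne0$ for some choice of $a_j,\dots,a_m$.

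We record one consequence for actual measures.

**Lemma 3: Detection.** *If $\mu\ne0$ is a measure on $X$ with $|\mu|\le2^{12}K$, then its marginal under some $\rho'_a\circ g$ is nonzero. The same holds for arrays with $m-1$ indices.*

*Proof:* Repeatedly choose a coordinate that is nonconstant on the remaining support, and keep its least frequent occurring value. This isolates a point using at most $\ell+12$ coordinates. The table $V$ of these coordinates (any one coordinate if $|\mu|=1$) has a nonzero marginal. Apply Eq. **5** and then Lemma 2. ∎

The *tree system* consists of all tables $(h,O^j)$, where $h$ is any tree hash and $O^j$ arises from any $V\in\mathcal V$, any $j$ and any seeds. Its tables have length at most $s+sb\ell^3\le\ell^5$.

Their number is $(n\ell)^{O(1)}$, with exponent depending only on $\delta$. This is because $q=b^{O(1)}$ and $b^m\le nb^2$, so there are only $q^m=(n\ell)^{O(1)}$ choices of seeds.

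**Lemma 4.** *The tree system is sound.*

*Proof:* Let $u$ be a nonzero admissible solution, and put $\alpha=\mathbb E|u_g|$. We verify the hypothesis of Lemma 1 with $H=g$.

For a tree hash $h$ and a cell $z$, let $u^z_T$ be the slice of $u_{(h,T)}$ on which $h=z$. These slices are consistent with one another, so Eq. **5** and the remark after it apply to them. In particular, since some $u_{(h,O^j)}$ is nonzero, some $u_{(h,g)}$ is nonzero.

The pair $(h,g)$ belongs to $\mathcal V$. So Eq. **5** gives $\alpha>0$, and

$$|u_{(h,g)}|\le\alpha/(1-\eta)\quad\text{for all }h,g.\qquad\mathbf{[6]}$$

View $u_{(h,g)}$ as a matrix with row sums $u_h$ and column sums $u_g$. Call a nonzero entry *crowded* if its column has another nonzero entry. There are at most $2(|u_{(h,g)}|-|u_g|)$ crowded entries. Also,

$$\sum_{z\in\operatorname{supp}u_h}(|u^z_g|-1)\le|u_{(h,g)}|-|u_h|,$$

and every summand is nonnegative. Average both bounds over independent $h,g$ and use Eq. **6**. Since $\mathbb E|u_h|=\alpha$, there are $h$ and $z$ with $c=u_h(z)\ne0$ and

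$$\mathbb E_g\big[\,|u_g^z|-1+\mathbf 1\{\text{row }z\text{ has a crowded entry}\}\big]\le\frac{3\eta}{1-\eta}\le\frac14.\qquad\mathbf{[7]}$$

Thus $\mathbb E|u_g^z|\le5/4$. By Eq. **5**, every node table $V$ has $|u_V^z|<2$. Its total mass is $c$, so $u_V^z$ is the mass $c$ at a single cell.

The lowest node tables do not depend on the seeds, and their cells specify a point $x\in X$. The value at each nonroot internal node is both a function of its own node table and a component of its parent's. By induction up the tree, every $u_g^z$ is therefore the mass $c$ at $g(x)$.

By Eq. **7**, this entry is uncrowded for at least $3/4$ of all $g$. For those $g$ we have $u_g(g(x))=c$. ∎

**Shortening the Tables.** The tree system has few tables, but each can have superpolynomially many cells. We replace each table by a system of shorter ones.

Let $Y=F^w$ with $w\le\ell^5$, and let $\mathcal Q$ be a nonempty list of linear maps $Y\to F^s$ that we wish to keep. Split $y\in Y$ into blocks $y_1,\dots,y_b$ of length at most $\lceil w/b\rceil$. Put $\phi_a(y_i)=\rho_a(0,y_i)$, with $0\in F^s$. Polynomials of degree less than $s$ are unchanged by $\rho_a$, so

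$$\rho_a(z,y_i)=z+\phi_a(y_i)\qquad(z\in F^s).\qquad\mathbf{[8]}$$

The *block system* consists of all tables $(G,y_j,y_l,P)$ with $j,l\in[b]$ and with $G,P$ of the following forms.

- $G=\sum_iG_i(y_i)$, where for some $Q\in\mathcal Q$ each $G_i$ is either the restriction of $Q$ to block $i$ or one of the $\phi_a$.
- $P=\sum_iP_i(y_i)$, where for some $r\in[s]$ each $P_i$ is either zero or the $r$th coordinate of one of the $\phi_a$.

By Eq. **3** there are at most $|\mathcal Q|K^{o(1)}$ such tables. Their length is at most $s+2\lceil w/b\rceil+1$, and every $Q\in\mathcal Q$ is a subtable.

**Lemma 5.** *The block system is sound.*

*Proof:* Let $H=\sum_i\phi_{a_i}(y_i)$, with independent uniform seeds. For a nonzero admissible solution $u$, put

$$\eta=2b\varepsilon,\qquad \alpha=\mathbb E|u_H|/(1-\eta).$$

*Step 1: Every table $T$ has $|u_T|\le\alpha$.* Begin with $T=(G,y_j,y_l,P)$. Process the blocks one at a time, first $j$, then $l$ if it is different, then the rest.

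To process block $i$, append $y_i$ to the current table. The result is a subtable of the system. Delete the $i$th summands of $G$ and $P$, which does not change the span. Then replace the pair $(G,y_i)$ by $G+\phi_{a_i}(y_i)$, with a fresh seed.

Appending cannot decrease the support size. By Eq. **8** and Lemma 2, the replacement keeps a fraction at least $1-2\varepsilon$ of it in expectation. After $b$ steps the table is a uniformly random $H$. This proves the bound, and shows that $\alpha>0$.

*Step 2: Most occupied cells determine a point.* Fix $j$, and let

$$O=\Big(\sum_{i\ne j}\phi_{a_i}(y_i),\ y_j\Big).$$

For $T=H$ or $T=O$, call $(x,c)\in Y\times(\mathbb K\setminus\{0\})$ a *label* of $T$ if the following holds for every $l$: the part of $u_{(T,y_l)}$ above the cell $T(x)$ is the single mass $c$ at $y_l=x_l$. Let $\Lambda(T)$ be the set of labels. A label satisfies $u_T(T(x))=c$, and distinct labels occupy distinct cells. Hence $|\Lambda(T)|\le\alpha$.

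Let $P_{r,l}$ be the $r$th coordinate of $\sum_{i<l,\,i\ne j}\phi_{a_i}(y_i)$. Consider the $bs$ refinements $(O,y_l,P_{r,l})$. In each refinement, every point of $\operatorname{supp}u_O$ has at least one support point above it. By Step 1, at most $\alpha-|u_O|$ of them have more than one.

Take a point of $\operatorname{supp}u_O$, of mass $c$, that has exactly one point above it in every refinement. The values of the $y_l$ at these points define $x\in Y$. Now $P_{r,1}=0$, and $P_{r,l+1}$ is a function of $P_{r,l}$ and $y_l$. By consistency and induction on $l$, the value of $P_{r,l}$ above our point is $P_{r,l}(x)$. Taking $l=b+1$ shows that the point is $O(x)$. So $(x,c)$ is a label.

Since $H$ is a subtable of $O$, we have $\mathbb E|u_O|\ge(1-\eta)\alpha$. It follows that

$$\mathbb E|\Lambda(O)|\ge\alpha-(bs+1)\eta\alpha.\qquad\mathbf{[9]}$$

*Step 3: Labels persist when the seeds change.* Call a cell of $O$ *active* if it lies below a support point of some $u_{(O,y_l)}$. The active cells do not depend on $a_j$. There are at most $b\alpha$ of them, and by admissibility at most $\ell K$.

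We have $H=\rho_{a_j}\circ O$. A label of $O$ is a label of $H$ whenever its cell collides with no other active cell. Lemma 2 therefore gives

$$\mathbb E|\Lambda(O)\setminus\Lambda(H)|\le2\varepsilon b\alpha=\eta\alpha.$$

Together with Eq. **9** and $|\Lambda(H)|\le\alpha$, this yields

$$\mathbb E|\Lambda(H)|\ge\alpha-(bs+2)\eta\alpha,\qquad \mathbb E|\Lambda(H)\setminus\Lambda(O)|\le(bs+2)\eta\alpha.$$

Resampling $a_j$ leaves $O$ unchanged, so it loses at most $(bs+3)\eta\alpha$ labels of $H$ in expectation. Resample all $b$ seeds in turn, obtaining an independent copy $H'$. Then

$$\mathbb E|\Lambda(H)\setminus\Lambda(H')|\le b(bs+3)\eta\alpha=o(\alpha),$$

whereas $\mathbb E|\Lambda(H)|=(1-o(1))\alpha$. Some label thus belongs to $\Lambda(H')$ with probability at least $3/4$, and Lemma 1 applies. ∎

**Lemma 6: Composition.** *Suppose we are given a system on $X$ with $k$ tables of length at most $w\le\ell^5$, and $k'$ marked subtables of length at most $s$. One can construct a new system with at most $k(k+k')K^{o(1)}$ tables, of length at most $s+2\lceil w/b\rceil+1$, that still contains the marked subtables.*

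*For $\kappa\le2^{11}K$, every $\kappa$-sparse solution of the new system consists of marginals of a $2\kappa$-sparse solution of the old one.*

*Proof:* Replace each table $V$ by a block system on its space of cells. In its list $\mathcal Q$ put the marked subtables of $V$. Also put in all maps $\rho_a\circ(V\cap V')$, where $V'$ runs over the old system and a basis is fixed for each intersection.

By Lemma 5, a $\kappa$-sparse solution of the new system gives a measure $\mu_V$ with $|\mu_V|\le2\kappa$ for every $V$. The marginals of $\mu_V$ and $\mu_{V'}$ on $V\cap V'$ differ by a measure with at most $4\kappa$ support points. The marginals of this difference under all $\rho_a$ vanish, so it is zero by Lemma 2. Hence the $\mu_V$ form a solution. ∎

**Proof of Theorem 3.** Place the output bits of $f$ in the subarray $x^1$ and the values of all wires in $x^2$. Set all other coordinates to zero. Being the record of an accepting computation is a conjunction of polynomially many constraints, each on a triple $J$ of coordinates. They express that values are Boolean, gates and copies are correct, unused coordinates vanish, and the accept bit is one. Let $x(z)$ be the record for input $z$.

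In the tree system, mark all subtables

$$(\rho'_a\circ g,\ x_J)\qquad\text{and}\qquad g_{m-1}(x^1).$$

Each has length at most $s$. Apply Lemma 6 eleven times. One application takes length $w$ to at most $s+2w/b+3$, so the final length is $s(1+o(1))$. By Eq. **3**, each final table has at most $K^{1+\delta/2+o(1)}$ cells.

The number of tables is $n^{O(1)}K^{o(1)}$, with exponent depending only on $\delta$. For large $c$ it is at most $K^{\delta/4}$, and there are at most $K^{1+\delta}$ cells in all.

Index the columns of $A$ by these cells. The equation $Au=\beta(y)$ states the following.

1. The vector $u$ is a solution of the final system.
2. Each $u_{(\rho'_a\circ g,\,x_J)}$ vanishes on the cells where $x_J$ violates a constraint on $J$.
3. Each $u_{g_{m-1}(x^1)}$ is the unit mass at $g_{m-1}(y)$, where $y$ is padded with zeros.

All coefficients are $0,\pm1$, and only the right side of item 3 depends on $y$. Let $e(z)$ consist of the marginals of the unit mass at $x(z)$. It has one nonzero entry in each table, and it gives *(i)*.

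For *(ii)*, let $Au=0$ with $\|u\|_0\le K$. By Lemmas 6 and 4, $u$ consists of the marginals of a measure $\mu$ on $X$ with $|\mu|\le2^{12}K$.

Restrict $\mu$ to the points that violate a given constraint. By item 2 and Lemma 3, this restriction is zero. So $\mu$ is supported on accepting records. By the homogeneous form of item 3 and Lemma 3, its marginal on $x^1$ is zero. Since $f$ is injective, $x^1$ determines an accepting record. Hence $\mu=0$ and $u=0$. ∎

## From Circuits to Pairs of Orthobases

We first increase the minimum weight of the kernel to a constant fraction of its length. We use the expander technique of Alon *et al.* (22).

**Lemma 7: Spreading.** *Fix $\delta>0$, and let $\mathbb K$ be $\mathbf Q$ or a fixed finite field. From an injective circuit $f$ of size $n$ one can construct in polynomial time a subspace $C\subset\mathbb K^B$, where $n\le B=n^{O(1)}$, with these properties.*

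*(i) Every nonzero vector of $C$ has weight greater than $c_0B$, where $c_0>0$ depends only on $\mathbb K$.*

*(ii) From $y=f(z)$ one can compute in polynomial time a vector $w(y)$ such that $w(y)+C$ contains a vector of weight at most $B^\delta/2$, from which $z$ can be read off in polynomial time.*

*Over $\mathbf Q$ one may take $c_0=1/2$, $B$ a power of two, and $\dim C<B/2$. Property (i) then holds for the real span of $C$ as well.*

*Proof:* Apply Theorem 3 with a small parameter $\delta'$. Pad vectors with zeros to length $L$, the least power of four that is at least $K^{1+\delta'}$.

Take an explicit $\Delta$-regular multigraph on $L$ vertices whose nontrivial normalized eigenvalues have modulus at most $\lambda=K^{-\delta'}/8$. A power of the Margulis–Gabber–Galil graph gives one with $\Delta=K^{O(\delta')}$ a power of two (23). By the expander mixing lemma, a set of density $\sigma$ has a neighbor at all but a fraction $\lambda^2/\sigma$ of the vertices. A set of more than $K$ vertices therefore has a neighbor at three quarters of them or more.

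Define an injective linear map $E$ as follows. At each vertex, list the $\Delta$ neighboring entries of $u$, and encode the list by a code of length $O(\Delta)$ and constant relative distance. Over $\mathbf Q$ use evaluation of polynomials at $4\Delta$ points, which has distance greater than $3\Delta$. Over a finite field use an explicit asymptotically good code (24).

Put $C=E(\ker A)$. By Theorem 3*(ii)*, its nonzero vectors have weight at least a constant fraction of $B$. Over $\mathbf Q$ or $\mathbf R$ that fraction exceeds $9/16$, and $B=4\Delta L$.

Find any solution $u$ of $Au=\beta(y)$ by Gaussian elimination, and put $w(y)=Eu$. The coset $w(y)+C$ contains $Ee(z)$, which has weight $O(\Delta^2K^{\delta'})=K^{O(\delta')}$. As $B\ge K$, this is at most $B^\delta/2$ when $\delta'$ is small and $c$ is large. ∎

**Lemma 8: Full Spark.** *Let $C\subset\mathbf R^N$ have dimension $r<N/2$, and suppose that all its nonzero vectors have weight greater than $N/2$. Let $\mathcal O$ be the group of orthogonal matrices that fix $C$ pointwise. The matrices $U\in\mathcal O$ with $\mathrm{Spark}([I,U])\le N$ form a set of dimension less than $\dim\mathcal O$.*

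*Proof:* Fix a set $T$ of $N$ of the $2N$ columns. A dependence among them is a nonzero vector $(w,-v)$ supported in $T$ with $w=Uv$. Such a vector satisfies

$$(w,-v)\perp(c,c)\ \text{ for all }c\in C,\qquad \|w\|_2=\|v\|_2 .$$

No nonzero $(c,c)$ vanishes on $T$, because its weight exceeds $N$. The linear conditions therefore define a subspace of $\mathbf R^T$ of dimension $N-r>N/2$.

One of the two halves of $T$ has at most $N/2$ elements, so this subspace contains a nonzero vector that vanishes on that half. The quadratic condition is thus nontrivial on the subspace. Up to scaling, the possible vectors $(w,-v)$ form a set of dimension at most $N-r-2$.

We cannot have $v\in C$, since then $w=v$ and the weight would exceed $N$. So $v$ has a nonzero component in $C^\perp$, and the condition $Uv=w$ has codimension $N-r-1$ in $\mathcal O\cong O(N-r)$, or is unsatisfiable. The semialgebraic set of bad $U$ therefore has dimension at most $\dim\mathcal O-1$. There are finitely many sets $T$. ∎

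**Proof of Theorem 1.** Apply Lemma 7 over $\mathbf Q$, and repeat every coordinate $R$ times. Keep the names $C$ and $w(y)$ for the results in $\mathbf Q^N$. The subspace $C$ satisfies the hypotheses of Lemma 8.

Divide the original coordinates into groups of $R$. In each group, index the new coordinates by pairs $(i,j)$ of binary strings of length $\log_2R$, where $i$ names the original coordinate and $j$ names the copy. Let $U_0$ be block diagonal, with blocks

$$U_0\big((i,j),(i',j')\big)=R^{-1}(-1)^{\langle i+i',\,j+j'\rangle}.$$

Orthogonality of characters shows that $U_0$ is orthogonal and that it fixes every vector that is constant in $j$. In particular $U_0\in\mathcal O$.

Let $\Pi$ be the orthogonal projector onto $C^\perp$. For a skew-symmetric matrix $Z$, set

$$U=U_0(I+\Pi Z\Pi)(I-\Pi Z\Pi)^{-1}.$$

These matrices lie in $\mathcal O$ and cover a neighborhood of $U_0$. Multiply any maximal minor of $[I,U]$ by $\det(I-\Pi Z\Pi)^N$. The result is a polynomial in $Z$ of degree at most $N^2$, and it is nonzero by Lemma 8.

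Choose the entries of $Z$ above the diagonal independently from a rational grid of $2^{4N}$ equally spaced points in $[0,N^{-3}]$. By the Schwartz–Zippel bound, some minor vanishes with probability at most $4^NN^22^{-4N}\le2^{-N}$. This proves *(ii)*. Also $\|U-U_0\|\le2\|Z\|\le2N^{-2}$ in operator norm, which proves *(i)*.

For *(iii)*, take the signal

$$S=w(y)-Uw(y).$$

Let $v\in w(y)+C$ be the sparse vector supplied by Lemma 7. Since $U$ fixes $C$, we have $S=[I,U](v,-v)$. This representation has at most $RB^\delta$ atoms and reveals $z$. Finally, $B^\delta\le B/2$ because $\delta<1/2$ and $B\ge4$. ∎

**Proof of Theorem 2.** Clearly *(b)* implies *(c)*.

Assume *(c)*, and let $f$ be injective. Apply Theorem 1 with $R=B$, and fix an outcome $U$ with spark $N+1$. Its coherence is at most $2/\sqrt N$, and $RB^\delta\le\min(N^{1/2+\delta},N/2)$. Given $y$, compute $S$, apply the decoder for $[I,U]$, and read off $z$. By Eq. **1**, the decoder returns the intended representation. With $U$ built in, this is a polynomial-size inverter. So *(a)* holds.

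Assume *(a)*, and fix $\mathbf D$, $k$ and $\tau$. The support of a $k$-sparse representation is linearly independent. By Cramer's rule, if the signal has at most $\tau$ bits, then the coefficients are rational and have polynomially bounded bit length.

Build a circuit that accepts exactly the canonical encodings of $k$-sparse rational vectors $\gamma$ within that bound, and outputs the canonical encoding of $\mathbf D\gamma$. It has polynomial size, and it is injective because $2k<\mathrm{Spark}(\mathbf D)$. Its inverter is the required decoder. So *(b)* holds. ∎

## Applications

**Factoring by Atomic Decomposition.** Let $f_n$ accept the canonical encodings of nondecreasing lists of primes with product less than $2^n$, and output that product. It has polynomial size by deterministic primality testing (25), and it is injective by unique factorization. Theorem 1 with $R=B$ gives the following.

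**Corollary 1.** *Fix $0<\delta<1/2$. There is a sequence of rational pairs of orthobases $\mathbf D_n$, of dimension $N=n^{O(1)}$, with spark $N+1$ and coherence $(1+o(1))/\sqrt N$, that has the following property. If polynomial-size circuits find all representations with at most $N^{1/2+\delta}$ atoms in $\mathbf D_n$, then polynomial-size circuits factor all integers.*

In these dictionaries, $\ell^1$ minimization recovers every representation with up to $(1/2-o(1))\sqrt N$ atoms, by Eq. **2**. Under the factoring assumption, the exponent $1/2$ is therefore the best that can be guaranteed for this class of dictionaries, although uniqueness holds up to $N/2$.

**Good Codes Without Decoders.** Recall that UP is the class of languages with a polynomial-time verifier that accepts at most one witness for each input. Its connection with one-way injections is classical (26). Call a sequence of linear codes *explicit* if the $n$th generator matrix can be computed in time polynomial in $n$.

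**Theorem 4.** *For each finite field there is $c_1>0$ such that, for every $0<\delta<1$, the following are equivalent.*

*(a) P = UP.*

*(b) Every explicit sequence of linear codes with rate and relative distance at least $c_1$ can be decoded in polynomial time from $\lfloor N^\delta\rfloor$ worst-case errors, for all sufficiently large block lengths $N$.*

*Proof:* We may take $\delta$ rational in the first direction, by increasing it slightly. Assume *(a)*. For large $N$ the decoding radius is below half the distance. The statement that the error vector for a given code index and received word has a given symbol in a given position then has at most one witness. It is in UP, hence in P, and this gives a decoder.

Assume *(b)*, and take a language in UP. Let $f_n$ accept the pairs consisting of an $n$-bit instance and its witness, and output the instance. These circuits are injective and are constructible in polynomial time.

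Apply Lemma 7, and take the direct sum of $C$ with an explicit asymptotically good code of length $B$. The result has length $N=2B$, and its rate and relative distance are bounded below by a constant depending only on the field.

Given an instance $y$, try to compute $w(y)$, decode $(w(y),0)$, and read off a witness. Accept only if these steps finish within their polynomial time bounds and the witness passes verification. This decides the language. ∎

**The Dictionary as Input.** The same construction strengthens the usual form of hardness.

**Corollary 2.** *Fix $0<\delta<1/2$. Unless NP = RP, no polynomial-time algorithm solves $(P_0)$ for all inputs consisting of a rational pair of orthobases with spark $N+1$ and $M\le2/\sqrt N$, together with a signal that has a representation with at most $N^{1/2+\delta}$ atoms. Without the restriction on $M$, the same holds with $N^\delta$ atoms.*

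*Proof:* The randomized reduction of Valiant and Vazirani (27) turns a satisfiable formula into one with exactly one solution, with inverse polynomial probability. A circuit that accepts only that solution, and has constant output, is injective. Apply Theorem 1 with $R=B$ or $R=1$. Run the algorithm, and check the assignment that it yields. ∎

---

1. Donoho, D. L. & Elad, M. (2003) *Proc. Natl. Acad. Sci. USA* **100**, 2197–2202.
2. Gribonval, R. & Nielsen, M. (2003) *IEEE Trans. Inf. Theory* **49**, 3320–3325.
3. Elad, M. & Bruckstein, A. M. (2002) *IEEE Trans. Inf. Theory* **48**, 2558–2567.
4. Dragotti, P. L. & Lu, Y. M., *On Sparse Representation in Fourier and Local Bases*, arXiv:1310.6011.
5. Bandeira, A. S., Lewis, M. E. & Mixon, D. G., *Discrete Uncertainty Principles and Sparse Signal Processing*, arXiv:1504.01014.
6. Natarajan, B. K. (1995) *SIAM J. Comput.* **24**, 227–234.
7. Çivril, A., *Sparse Approximation Is Provably Hard under Coherent Dictionaries*, arXiv:1702.02885.
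8. Tillmann, A. M. & Pfetsch, M. E. (2014) *IEEE Trans. Inf. Theory* **60**, 1248–1259.
9. Bhattiprolu, V., Guruswami, V., Lee, E. & Ren, X., *Inapproximability of Finding Sparse Vectors in Codes, Subspaces, and Lattices*, arXiv:2410.02636.
10. *Resolving the Hardness of Approximation Factor for the Euclidean Shortest Vector Problem and More* (2026) arXiv:2612.12869.
11. Dumer, I., Micciancio, D. & Sudan, M. (2003) *IEEE Trans. Inf. Theory* **49**, 22–37.
12. Bruck, J. & Naor, M. (1990) *IEEE Trans. Inf. Theory* **36**, 381–385.
13. Regev, O. (2004) *IEEE Trans. Inf. Theory* **50**, 2031–2037.
14. Kudria, S. & Luo, J. (2026) *Hardness of Unique Shortest Vectors and Bounded Distance Decoding*, arXiv:2611.09497.
15. Arora, S., Babai, L., Stern, J. & Sweedyk, Z. (1997) *J. Comput. Syst. Sci.* **54**, 317–331.
16. Sherali, H. D. & Adams, W. P. (1990) *SIAM J. Discrete Math.* **3**, 411–430.
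17. OpenAI (2026) Preprint on polynomial-factor hardness of the closest vector problem.
18. Arora, S. & Safra, S. (1998) *J. ACM* **45**, 70–122.
19. Kalev, I. & Ta-Shma, A. (2022) *Unbalanced Expanders from Multiplicity Codes*, in *Proceedings of APPROX/RANDOM*.
20. Wegman, M. N. & Carter, J. L. (1981) *J. Comput. Syst. Sci.* **22**, 265–279.
21. Nisan, N. (1991) in *Proceedings of the 23rd ACM Symposium on Theory of Computing*, pp. 410–418.
22. Alon, N., Bruck, J., Naor, J., Naor, M. & Roth, R. M. (1992) *IEEE Trans. Inf. Theory* **38**, 509–516.
23. Hoory, S., Linial, N. & Wigderson, A. (2006) *Bull. Am. Math. Soc.* **43**, 439–561.
24. Justesen, J. (1972) *IEEE Trans. Inf. Theory* **18**, 652–656.
25. Agrawal, M., Kayal, N. & Saxena, N. (2004) *Ann. Math.* **160**, 781–793.
26. Grollmann, J. & Selman, A. L. (1988) *SIAM J. Comput.* **17**, 309–335.
27. Valiant, L. G. & Vazirani, V. V. (1986) *Theor. Comput. Sci.* **47**, 85–93.
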